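\documentclass[11pt]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{Dist}}
\newcommand{\gap}{\operatorname{Gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}^\star}
\newcommand{\Sopt}{\mathcal{S}^\star}
\newcommand{\W}{\mathcal{W}^\star}
\newcommand{\LP}{\mathrm{LP}}

\title{On the Relation Between LP Sharpness, Limiting Error Ratio, and the Number of Simplex Pivots}
\author{Claude}
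\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiong and Freund introduced LP sharpness and the Limiting Error Ratio to bound the iterations of the restarted primal-dual hybrid gradient method (PDHG). Both measures describe a linear program (LP) only near its optimal solutions. We show that they also bound the number of pivots of a classical simplex method. Consider a solvable standard-form LP in $n$ variables whose primal and dual objectives are nonconstant on the feasible sets. Degeneracy and unbounded optimal sets are allowed. Let $\mu$ be the smaller of the primal and dual sharpness, and let $\theta$ be the larger Limiting Error Ratio. With a random covering vector, and a starting basis found by $O(n\ln n)$ preliminary pivots, Dantzig's self-dual simplex method reaches an optimal basis in $O\big(n^{7/2}\sqrt{\theta/\mu}\,\ln(n\theta/\mu)\big)$ expected pivots. If the optimal sets are bounded, $\theta$ can be replaced by the largest relative norm of an optimal solution. Given a lower estimate of the primal sharpness that is accurate to a constant factor, a two-phase variant finds an optimal vertex within a similar bound that involves only the primal measures. For both methods, the exponent $1/2$ is best possible for each measure separately.
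\end{abstract}

\section{Introduction}

We consider the linear program
\begin{equation}\label{eq:lp}
\min_{x\in\R^n}\ c^\top x\quad\text{s.t.}\quad x\in V_p:=\{x:Ax=b\},\quad x\ge0,
\end{equation}
where $A\in\R^{m\times n}$ has full row rank. Let $\vec V_p$ be the null space of $A$ and $\vec V_d$ its row space. Projecting $c$ onto $\vec V_p$ changes neither the optimal solutions nor any reduced cost. We work under the same assumption as Xiong and Freund \cite{XFrelation}.

\begin{assumption}\label{as}
Problem \eqref{eq:lp} has an optimal solution, $c\in\vec V_p$, and both \eqref{eq:lp} and its dual have feasible solutions that are not optimal.
\end{assumption}

Let $q$ be the least-norm point of $V_p$ and let $V_d:=c+\vec V_d$. In the symmetric format of Todd and Ye \cite{ToddYe}, the two problems are
\begin{equation}\tag{PD}
\text{(P)}\ \ \min\{c^\top x: x\in\F_p:=V_p\cap\R^n_+\},\qquad
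\text{(D)}\ \ \max\{-q^\top s: s\in\F_d:=V_d\cap\R^n_+\}.
\end{equation}
We write $f^\star$ for the optimal value, $\X$ and $\Sopt$ for the optimal sets, and $\W:=\X\times\Sopt$. On $V_p\times V_d$ the duality gap is $\gap(x,s):=c^\top x+q^\top s=x^\top s$.

Xiong and Freund \cite{XFguarantees} bounded the complexity of restarted PDHG \cite{AHLL} using the LP sharpness values $\mu_p,\mu_d$ and the Limiting Error Ratios $\theta_p^\star,\theta_d^\star$. In \cite{XFrelation} they asked whether one of the two measures can be dispensed with. They showed that when the optimal solutions are unique, sharpness and the distance to the optima control the Limiting Error Ratios.

We ask whether these measures also govern pivoting methods. It is not evident that they should. The measures are determined in an arbitrarily small neighborhood of $\W$, whereas a simplex path may pass through exponentially many badly conditioned bases far from $\W$. Put $\mu:=\min\{\mu_p,\mu_d\}$ and $\theta:=\max\{\theta_p^\star,\theta_d^\star\}$. Under Assumption \ref{as}, and from a starting basis whose tableau has bounded entries (one is always easy to find), we prove the following.

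\begin{enumerate}
\item Dantzig's self-dual simplex method with a random covering vector finds an optimal basis in at most $\sqrt{\theta/\mu}$ expected pivots, up to a polynomial in $n$ and a logarithmic factor. If the optimal sets are bounded, $\theta$ can be replaced by the largest relative norm of an optimal solution (Theorem \ref{thm:main}).
\item Given any $\hat\mu\in(0,\mu_p]$, a two-phase method with perturbed costs finds an optimal vertex of (P) in at most $\sqrt{\theta_p^\star/\hat\mu}$ expected pivots, up to the same kinds of factors. The dual measures do not appear (Theorem \ref{thm:oneside}).
\item For these two methods neither square root can be replaced by a smaller power, even at the price of a larger power of the other measure (Theorem \ref{thm:lower}).
\end{enumerate}

Earlier condition-based pivot bounds use global quantities. Examples are the conditioning of all bases or all normal cones \cite{BR,EV,DH}, and the ratio of the largest to the smallest positive entry over all basic feasible solutions \cite{Ye,KM}. Average-case analyses of the self-dual method \cite{Smale,AM,Todd} and smoothed analyses of the shadow vertex method \cite{ST,HLZ,BH} make the instance random. Kelner and Spielman \cite{KS} obtain a polynomial algorithm by perturbing and repeatedly rescaling an auxiliary polyhedron. The closest work is that of Bach, Black, Huiberts and Kafer \cite{BBHK}. They analyze a shadow vertex method with random bound perturbations that solves a fixed LP to prescribed tolerances. Their bound involves those tolerances and the mean width of the whole feasible region. We know of no earlier bound for exact termination of a classical simplex method on general LPs in terms of the dimension and the geometry near the optimal set alone.

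Our proofs borrow three ideas from this literature. That random perturbation leaves a typical basis with large slacks comes from \cite{KS,BH,BBHK}. The square root is related to the trade-off between edge lengths and angles of a shadow polygon in \cite{HLZ,BH,BBHK}; here both $b$ and $c$ move, and a complementarity identity takes the place of the polygon. Charging pivots to the coordinates of an optimal solution is in the spirit of \cite{Ye,KM}.

\paragraph{Notation.}
The norm $\|\cdot\|$ and the distance $\dist$ are Euclidean. The positive and negative parts of $x$ are $x^+,x^-\ge0$. The all-ones vector is $e$, and $e_B\in\R^n$ is the indicator vector of an index set $B$. A basis is a set $B$ of $m$ indices for which $A_B$ is nonsingular. The notation $O(\cdot)$ hides only absolute constants. Arithmetic is exact.

\paragraph{Organization.}
Section \ref{sec:prelim} recalls the condition measures and describes the two simplex methods. Section \ref{sec:main} proves the upper bounds and then the lower bounds. Section \ref{sec:impl} compares the results with the guarantees for restarted PDHG.

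\section{Two Condition Measures and Two Simplex Methods}\label{sec:prelim}

Assumption \ref{as} implies that $c$ and $q$ are nonzero. The measures of \cite{XFguarantees} are invariant under positive scaling of $b$ and $c$, so we normalize
\[
\|c\|=\|q\|=1 .
\]
The definitions then take the following form.

\begin{definition}[Limiting Error Ratio and LP sharpness \cite{XFguarantees}]
\[
\theta_p^\star:=\lim_{\delta\downarrow0}\ \sup_{x\in V_p,\ \dist(x,\X)\le\delta}\frac{\dist(x,\F_p)}{\|x^-\|},
\qquad
\mu_p:=\inf_{x\in\F_p\setminus\X}\frac{c^\top x-f^\star}{\dist(x,\X)},
\]
where the first ratio is read as $1$ for $x\in\F_p$. The measures $\theta_d^\star$ and $\mu_d$ are defined in the same way for (D).
\end{definition}

We have $1\le\theta<\infty$ and $0<\mu\le1$. By convexity, the infimum defining $\mu_p$ can be restricted to any neighborhood of $\X$. We also use
\[
D_p:=\sup_{x\in\X}\|x\|,\qquad D_d:=\sup_{s\in\Sopt}\|s\|,\qquad D:=\max\{D_p,D_d\}\in[1,\infty].
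\]
Up to a factor of three, $D_d$ is the sum of the relative distance and the relative diameter that appears in Theorem 3.1 of \cite{XFrelation}.

The next lemma describes the effect of a small change in the costs. Part (i) is the stability property of sharpness from \cite{XFguarantees}.

\begin{lemma}\label{lem:cost}
Suppose that $\|c'-c\|<\mu_p$ and that $\min\{c'^\top x:x\in\F_p\}$ is attained. Then:
\begin{enumerate}
\item[(i)] every minimizer belongs to $\X$;
\item[(ii)] this problem has an optimal dual slack vector $s'$ with $\|s'\|\le\theta_p^\star\|c'\|$;
\item[(iii)] if $\X$ is a singleton, every optimal dual slack vector of this problem has norm at most $2D_d$.
\end{enumerate}
In particular $\dist(0,\Sopt)\le\theta_p^\star$, and symmetrically $\dist(0,\X)\le\theta_d^\star$.
\end{lemma}

\begin{proof}
If $x\in\F_p\setminus\X$ has projection $x^\star$ on $\X$, then
$c'^\top(x-x^\star)\ge(\mu_p-\|c'-c\|)\|x-x^\star\|>0$. This proves (i).

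Let $\hat x\in\X$ be a minimizer and let $J:=\{j:\hat x_j=0\}$. Every $x\in V_p$ satisfies $c'^\top(x-\hat x)\ge-\|c'\|\dist(x,\F_p)$. Take $x=\hat x+\lambda z$ with $z\in\vec V_p$ and let $\lambda\downarrow0$. We get
\[
c'^\top z\ \ge\ -\theta_p^\star\|c'\|\,\|z_J^-\|=\min_{s\in C}s^\top z,
\qquad C:=\{s\ge0:\ \hat x^\top s=0,\ \|s\|\le\theta_p^\star\|c'\|\}.
\]
Thus no hyperplane strictly separates the compact convex set $C$ from $c'+\vec V_d$. The two sets therefore meet, which proves (ii).

If $\X=\{x^\star\}$, the inequality used for (i) shows that $x^\star$ is optimal for both $c'$ and $2c-c'$. Let $s',s''\ge0$ be corresponding optimal dual slacks. Their average lies in $\F_d$ and is complementary to $x^\star$, so it lies in $\Sopt$. Hence $\|s'\|\le\|s'+s''\|\le2D_d$.
\end{proof}

We now turn to the algorithms. Fix a starting basis $B_0$, not necessarily feasible, with complement $N_0$. After row operations and reordering we may write $A=[\,I\ \ T\,]$, where $T=A_{B_0}^{-1}A_{N_0}$ is the starting tableau. Define
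\[
\Lambda:=n+2\sum_{i,j}|T_{ij}| .
\]
For the slack basis of an inequality-form LP with bounded coefficients, $\Lambda$ is at most a constant times $n$ plus the number of nonzeros. In general we can use the following observation, which goes back to Knuth \cite{Knuth}.

\begin{remark}\label{rem:start}
For every $A$, a basis with all $|T_{ij}|\le2$, and hence with $\Lambda\le2n^2$, can be found in at most $m+\frac m2\log_2m$ pivots.
\end{remark}

To see this, perform forward elimination row by row, dividing each row by an entry of largest magnitude and pivoting on that entry. In the resulting matrix the chosen basis has determinant $\pm1$, and every basis has determinant at most $m^{m/2}$ in magnitude by Hadamard's inequality. Then pivot on tableau entries of magnitude above $2$ while there are any. Each such pivot more than doubles the magnitude of the determinant.

Given a \emph{covering vector} $d\in\R^n$ with $d>0$, put $\xi:=(d_{B_0},0)$ and $\zeta:=(0,d_{N_0})$. For $u,v\ge0$, let $\LP(u,v)$ be the problem with right-hand side $b+uA\xi$ and costs $c+v\zeta$. Its optimal pairs are the solutions of
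\[
x\in V_p+u\xi,\qquad s\in V_d+v\zeta,\qquad x,s\ge0,\qquad x^\top s=0.
\]
They exist, because $(x^\star+u\xi,s^\star+v\zeta)$ is a feasible pair for any $(x^\star,s^\star)\in\W$. A basis $B$ has a basic solution $x^B(u)$ and reduced costs $s^B(v)$. We call the $n$ numbers $x_i^B(u)$ for $i\in B$ and $s_j^B(v)$ for $j\notin B$ its \emph{basic values}. The basis is \emph{optimal at} $(u,v)$ if they are all nonnegative.

A parametric simplex method lowers a parameter until a basic value is about to become negative. If that value is a reduced cost, the method makes a primal simplex pivot in its column. If it is a basic variable, the method makes a dual simplex pivot in its row. Our first method is Dantzig's self-dual method \cite{Dantzig}, the LP case of Lemke's algorithm \cite{Lemke}, with a random covering vector as in \cite{Vanderbei}.

\paragraph{Algorithm 1 (self-dual method).}
Draw $d$ uniformly from $[1,2]^n$. The basis $B_0$ is optimal at $(t,t)$ for all large $t$. Starting there, follow $\LP(t,t)$ as $t$ decreases to $0$, and return the final basis.

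\paragraph{Algorithm 2 (two-phase method with perturbed costs).}
Given $\hat\mu\in(0,\mu_p]$, put $\tau:=\hat\mu/(4\sqrt n)$. In Phase I, run Algorithm 1 with $b$ replaced by $0$ and stop at $t=\tau$. In Phase II, restore $b$, keep $d$ and the current basis, and follow $\LP(u,\tau)$ as $u$ decreases from $+\infty$ to $0$. Return the final basic solution.

\begin{lemma}\label{lem:generic}
With probability one, both methods are well defined, and no basis is visited twice in Algorithm 1 or within a phase of Algorithm 2.
\end{lemma}

\begin{proof}
The basic values of a fixed basis have the form $\alpha_i+u\ell_i(d)$ or $\alpha_i+v\ell_i(d)$. The linear forms $\ell_1,\dots,\ell_n$ are independent: if they all vanish at $d$, then $\xi\in\vec V_p$ and $\zeta\in\vec V_d$, so $d=0$. Almost surely, therefore, no $\ell_i(d)$ or $\alpha_i+\tau\ell_i(d)$ vanishes, and for $i\ne j$ the pair $(\ell_i(d),\ell_j(d))$ is not a multiple of $(\alpha_i,\alpha_j)$. At any positive value of the moving parameter, each basis then has at most one zero basic value. Also, the last basis $B$ of Phase I has $A_B^{-1}A\xi>0$, so it is optimal at $(u,\tau)$ for large $u$.

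The ratio test never fails, because all the perturbed problems are solvable. After a pivot, the only zero basic value is the newly created one, and it is a negative multiple of the value that was about to become negative. So the new basis remains optimal on an interval below the breakpoint, and the old basis is never optimal again.
\end{proof}

\section{Relation Between the Condition Measures and the Number of Pivots}\label{sec:main}

Our main result bounds the length of the path of Algorithm 1, which does not need to know any condition measure.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as} holds, and let
\[
\Phi:=\frac{\min\{\theta,D\}}{\mu}.
\]
From any starting basis, the expected number of pivots that Algorithm 1 makes to reach an optimal basis is
\begin{equation}\label{eq:main}
O\Big(\Lambda\,n^{3/2}\sqrt{\Phi}\,\ln(\Lambda\Phi)\Big).
\end{equation}
If (P) and (D) both have unique optimal solutions, then $\Phi=D/\mu$ and the expected number of pivots is at most $15\,\Lambda\sqrt{n\Phi}$.
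\end{theorem}

The expectation is over the covering vector only. The proof has three steps. We first reduce the problem to counting bases whose basic values are not too small. We then show that there are few such bases at any one scale of $t$. Finally we show that only $O(n\ln(\Lambda\Phi))$ scales matter. The last step is needed because on a degenerate LP the final pivot can occur at a value of $t$ far below the sharpness.

Put $\eps:=1/(2\Lambda)$. For $u,v>0$, call a basis $B$ \emph{robust at} $(u,v)$ if
\[
x_i^B(u)\ge\eps u\ \ \text{for all } i\in B,\qquad s_j^B(v)\ge\eps v\ \ \text{for all } j\notin B.
\]
Lemmas \ref{lem:shift} and \ref{lem:count} and Proposition \ref{prop:rate} require only that the LP has an optimal solution. In particular they apply when $b=0$.

\begin{lemma}\label{lem:shift}
Let $\Gamma\subset(0,\infty)^2$ be a fixed half-line. Suppose that for every $d\in[\frac12,\frac52]^n$, at most $r$ bases are robust somewhere on $\Gamma$. Then for $d$ uniform on $[1,2]^n$, the expected number of bases that are optimal somewhere on $\Gamma$ is at most $3r$.
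\end{lemma}

\begin{proof}
For a basis $B$ with complement $N$, define $d^B\in\R^n$ by
\[
d^B_{B_0}:=[\,I\ \ T\,]\,e_B,\qquad d^B_{N_0}:=[\,-T^\top\ \ I\,]\,e_N .
\]
Then $(d^B_{B_0},0)-e_B\in\vec V_p$ and $(0,d^B_{N_0})-e_N\in\vec V_d$. Replacing $d$ by $d+\eps d^B$ therefore adds $\eps u\,e_B$ to $x^B(u)$ and $\eps v\,e_N$ to $s^B(v)$. If $B$ was optimal at $(u,v)$, it becomes robust there.

Let $\lambda_i$ be one plus the $\ell_1$ norm of the row or column of $T$ that belongs to variable $i$. Then $|d_i^B|\le\lambda_i$ for every $B$, and $\sum_i\lambda_i=\Lambda$. All the translated cubes $[1,2]^n+\eps d^B$ thus lie in the box
\[
Q:=\prod_i\,[1-\eps\lambda_i,\ 2+\eps\lambda_i]\subset[\tfrac12,\tfrac52]^n,
\qquad \operatorname{vol}(Q)\le\exp(2\eps\Lambda)<3 .
\]
Translation preserves volume, so the expectation in question is at most
\[
\sum_B\operatorname{vol}\{d\in Q: B\text{ is robust somewhere on }\Gamma\}\le r\operatorname{vol}(Q).\qedhere
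\]
\end{proof}

Let $(x,s)$ and $(x',s')$ be optimal pairs of $\LP(u,v)$ and $\LP(u',v')$. The vectors $x-x'-(u-u')\xi$ and $s-s'-(v-v')\zeta$ are orthogonal, and $\xi^\top\zeta=0$. Expanding their inner product gives
\begin{equation}\label{eq:id}
x^\top s'+x'^\top s=(u-u')\,\xi^\top(s'-s)+(v-v')\,\zeta^\top(x'-x).
\end{equation}

Fix $d\in[\frac12,\frac52]^n$, so that $\|d\|\le\frac52\sqrt n$, and define the linear function $\psi(x,s):=\zeta^\top x+\xi^\top s$. Let $B_1,\dots,B_r$ be distinct bases such that $B_k$ is robust at $(t_k,t_k)$, where $t_1\ge\dots\ge t_r>0$. Let $w^k=(x^k,s^k)$ be the corresponding optimal pairs and put $\psi_k:=\psi(w^k)\ge0$. For any $w^\star=(x^\star,s^\star)\in\W$, identity \eqref{eq:id} gives
\begin{equation}\label{eq:toopt}
(x^k)^\top s^\star+(x^\star)^\top s^k=t_k\big(\psi(w^\star)-\psi_k\big),
\end{equation}
and so $\psi_k\le\psi(w^\star)$.

\begin{lemma}\label{lem:count}
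The sequence $\psi_k$ is strictly increasing. For any $t>0$ and any interval of length $\Delta$, at most $1+\Lambda\sqrt{2\Delta/t}$ indices $k$ have $t_k\ge t$ and $\psi_k$ in that interval.
\end{lemma}

\begin{proof}
Let $k<l$. Both $B_k\setminus B_l$ and $B_l\setminus B_k$ are nonempty, so robustness gives $(x^k)^\top s^l+(x^l)^\top s^k\ge2\eps^2t_kt_l$. By \eqref{eq:id},
\[
\Big(\frac1{t_l}-\frac1{t_k}\Big)(\psi_l-\psi_k)\ge2\eps^2 .
\]
This proves the first claim. If $r'$ indices satisfy the conditions of the second claim, take square roots and sum over consecutive pairs of them. The Cauchy--Schwarz inequality yields $(r'-1)\sqrt2\,\eps\le\sqrt{\Delta/t}$.
\end{proof}

These two lemmas already give a convergence rate that involves no condition measure.

\begin{proposition}\label{prop:rate}
For any $t>0$, the expected number of pivots that Algorithm 1 makes at parameter values at least $t$ is at most
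\[
3+3\Lambda\sqrt{5\sqrt n\,\dist(0,\W)/t}\ .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:toopt}, every $\psi_k$ lies in $[0,\frac52\sqrt n\dist(0,\W)]$. Apply Lemmas \ref{lem:count}, \ref{lem:shift} and \ref{lem:generic}.
\end{proof}

The condition measures enter through an error bound. For its proof we recall the part of Freund's level-set theorem that is also used in \cite{XFrelation}.

\begin{lemma}[Theorem 2.1 of \cite{Freund}]\label{lem:freund}
Let $\delta>0$, and suppose that $R_\delta:=\max\{\|s\|_1:s\in\F_d,\ -q^\top s\ge f^\star-\delta\}$ is positive and finite. Then some $x\in\F_p$ satisfies $c^\top x\le f^\star+\delta$ and $x\ge(\delta/R_\delta)\,e$. The same holds with (P) and (D) exchanged.
\end{lemma}

The two halves of the next proof adapt error-bound arguments of \cite{XFguarantees} and \cite{XFlevel}, respectively.

\begin{lemma}\label{lem:error}
Under Assumption \ref{as}, for $d\in[\frac12,\frac52]^n$ and $t>0$, every optimal pair $w$ of $\LP(t,t)$ satisfies $\dist(w,\W)\le34\sqrt n\,\Phi\,t$.
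\end{lemma}

\begin{proof}
Put $p:=w-t(\xi,\zeta)\in V_p\times V_d$. Then
\[
\|w-p\|=t\|d\|,\qquad \|p^-\|\le t\|d\|,\qquad p\ge-\tfrac52te,\qquad \gap(p)=-t\psi(w)\le0 .
\]
By sharpness, every $p'\in\F_p\times\F_d$ satisfies $\dist(p',\W)\le\gap(p')/\mu$.

We first prove the bound with $\theta$. Let $p^\star$ be the projection of $p$ on $\W$. For $\lambda\in(0,1)$ put $p_\lambda:=p^\star+\lambda(p-p^\star)$, and let $p'$ be the projection of $p_\lambda$ on $\F_p\times\F_d$. Since $\|p_\lambda^-\|\le\lambda t\|d\|$, we have $\|p'-p_\lambda\|\le(\theta+o(1))\lambda t\|d\|$ as $\lambda\downarrow0$. Since $\gap(p_\lambda)\le0$, we also have $\gap(p')\le\sqrt2\,\|p'-p_\lambda\|$. Hence
\[
\lambda\dist(p,\W)=\dist(p_\lambda,\W)\le\big(1+\sqrt2/\mu\big)(\theta+o(1))\,\lambda t\|d\| .
\]
It follows that $\dist(w,\W)\le(2+\sqrt2)\,t\|d\|\,\theta/\mu\le9\sqrt n\,t\,\theta/\mu$.

Now suppose that $D<\infty$ and take $\delta:=\mu D$. By sharpness, every $\delta$-optimal feasible point of (P) or (D) has norm at most $2D$. Lemma \ref{lem:freund} provides $\bar p\in\F_p\times\F_d$ with
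\[
\bar p\ge\frac{\mu}{2\sqrt n}\,e,\qquad\gap(\bar p)\le2\mu D,\qquad\|\bar p\|\le2\sqrt2\,D .
\]
For $\lambda:=5\sqrt n\,t/\mu$, the point $p':=(p+\lambda\bar p)/(1+\lambda)$ is feasible and has gap at most $2\mu D\lambda/(1+\lambda)$. So some $p^\star\in\W$ satisfies $(1+\lambda)\|p'-p^\star\|\le2D\lambda$. From $p-p^\star=(1+\lambda)(p'-p^\star)-\lambda(\bar p-p^\star)$ we obtain
\[
\dist(w,\W)\le(2+3\sqrt2)D\lambda+t\|d\|\le34\sqrt n\,t\,D/\mu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $d\in[\frac12,\frac52]^n$ and robust bases $B_1,\dots,B_r$ as above. By Lemmas \ref{lem:generic} and \ref{lem:shift}, to prove \eqref{eq:main} it suffices to bound $r$.

Choose $w^\star=(x^\star,s^\star)$ to minimize $\psi$ over $\W$. The minimum is attained because $\psi$ is nonnegative on this polyhedron. Put $\Delta_k:=\psi(w^\star)-\psi_k\ge0$ and $K:=85\,n\Phi$. Let $\hat w^k$ be the projection of $w^k$ on $\W$. The choice of $w^\star$ and Lemma \ref{lem:error} give
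\begin{equation}\label{eq:delta}
\Delta_k\le\psi(\hat w^k-w^k)\le\|d\|\cdot34\sqrt n\,\Phi t_k\le Kt_k .
\end{equation}

Let $a:=x^\star+s^\star$. Define $y^k\in\R^n_+$ by $y_j^k:=s_j^k$ if $x_j^\star>0$, by $y_j^k:=x_j^k$ if $s_j^\star>0$, and by $y_j^k:=0$ otherwise. By complementary slackness, the coordinates of $w^k$ used in this definition vanish at every point of $\W$, and in particular at $\hat w^k$. Lemma \ref{lem:error} and \eqref{eq:toopt} therefore give
\begin{equation}\label{eq:y}
\|y^k\|_1\le\sqrt n\,\|w^k-\hat w^k\|\le Kt_k,\qquad a^\top y^k=t_k\Delta_k .
\end{equation}

At most one index $k$ has $\Delta_k=0$, since $\psi_k$ is strictly increasing. Charge every other $k$ to a coordinate $j$ that maximizes $a_j$ subject to $y_j^k>0$. Then $a_j>0$, and robustness gives $y_j^k\ge\eps t_k$. By \eqref{eq:y},
\[
\eps a_j\le\Delta_k\le Ka_j .
\]
Together with \eqref{eq:delta}, this shows that every $k$ charged to $j$ satisfies
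\[
t_k\ge\frac{\eps a_j}{K}\qquad\text{and}\qquad 0\le\Delta_k\le K\min\{t_k,a_j\}.
\]

We count these indices with Lemma \ref{lem:count}. At most $1+\Lambda\sqrt{2K}$ of them have $t_k\ge a_j$. For any $t>0$, at most $1+2\Lambda\sqrt K$ of them have $t_k\in[t,2t)$. The range $[\eps a_j/K,\,a_j)$ is covered by $\lceil\log_2(2\Lambda K)\rceil$ such intervals. Summing over $j$ gives
\[
r\le1+n\big(1+2\Lambda\sqrt K\big)\big(1+\lceil\log_2(2\Lambda K)\rceil\big).
\]
Since $\Lambda\ge n\ge2$, this proves \eqref{eq:main}.

Finally, suppose that both optimal solutions are unique. Lemma \ref{lem:cost} gives $D\le\theta$, so $\Phi=D/\mu$. By strict complementarity and uniqueness, the support of $x^\star$ is a basis $B$ whose basic values at $(0,0)$ are all positive. Let $t<\mu/(2\sqrt n)$. Then $\|t\zeta\|<\mu_p$ for $d\in[1,2]^n$, so $x^\star$ remains optimal for the costs $c+t\zeta$. This forces $s^B(t)\ge0$, and symmetrically $x^B(t)\ge0$. The basic values are affine in $t$, so they are positive throughout this range, and $B$ is the only optimal basis there. Every pivot thus occurs at a parameter value of at least $\mu/(2\sqrt n)$. As $\dist(0,\W)\le\sqrt2D$, Proposition \ref{prop:rate} bounds the expectation by $3+3\Lambda(10\sqrt2\,n\Phi)^{1/2}\le15\Lambda\sqrt{n\Phi}$.
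\end{proof}

\subsection{The primal measures suffice for finding an optimal vertex}

Theorem 3.1 of \cite{XFrelation} bounds $\theta_p^\star$ without reference to the dual sharpness. Algorithm 2 has a pivot bound that is one-sided in the same sense. It keeps the cost perturbation at a fixed size, small enough that it never has to be removed.

\begin{theorem}\label{thm:oneside}
Suppose that Assumption \ref{as} holds and that $0<\hat\mu\le\mu_p$. Let $\sigma:=\min\{\theta_p^\star,D_d\}$ if (P) has a unique optimal solution, and let $\sigma:=\theta_p^\star$ otherwise. From any starting basis, Algorithm 2 returns an optimal vertex of (P), and its expected number of pivots is
\[
O\left(\Lambda\sqrt{mn\,\frac{\sigma}{\hat\mu}\,\ln\frac{\Lambda\sigma}{\hat\mu}}\right).
\]
\end{theorem}

The vertex is exactly optimal, although the final basis need not be dual feasible for the unperturbed costs. Applying the algorithm to (D) gives the corresponding result for the dual.

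\begin{proof}
For every $d\in[\frac12,\frac52]^n$ we have $\|\tau\zeta\|<\mu_p$. The output is therefore optimal by Lemma \ref{lem:cost}(i).

In Phase I the pair $(0,s^\star)$ is optimal for the problem with $b=0$, for any $s^\star\in\Sopt$. Since $\dist(0,\Sopt)\le\sigma$, Proposition \ref{prop:rate} bounds the expected length of this phase by $3+3\Lambda\sqrt{20n\sigma/\hat\mu}$.

For Phase II we use Lemma \ref{lem:shift}. Fix $d\in[\frac12,\frac52]^n$. Let $B_1,\dots,B_r$ be distinct bases such that $B_k$ is robust at $(u_k,\tau)$, where $u_1\ge\dots\ge u_r>0$. Let $(x^k,s^k)$ be the corresponding optimal pairs and put $\phi_k:=\xi^\top s^k\ge0$. Robustness and \eqref{eq:id} give
\[
(u_k-u_{k+1})(\phi_{k+1}-\phi_k)\ge\eps^2\tau(u_k+u_{k+1}).
\]
So both sequences are strictly monotone. The inequality $\ln(\alpha/\beta)\ge2(\alpha-\beta)/(\alpha+\beta)$ for $\alpha\ge\beta>0$ then yields
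\begin{equation}\label{eq:log}
\ln(u_k/u_{k+1})\,(\phi_{k+1}-\phi_k)\ge2\eps^2\tau .
\end{equation}

By Lemma \ref{lem:cost}, $\LP(0,\tau)$ has an optimal pair $(\hat x,\hat s)$ with $\|\hat s\|\le2\sigma$, and we may take $\hat x$ to be a vertex. Put $M:=5\sqrt n\,\sigma\ge\xi^\top\hat s$. Comparing $(x^k,s^k)$ with $(\hat x,\hat s)$ in \eqref{eq:id} gives
\[
\phi_k\le M,\qquad \hat x^\top s^k\le Mu_k .
\]
As $d\ge\frac12e$, the entries of $s^k$ and $\hat s$ on $B_0$ lie in $[0,2M]$. Moreover $s^k-\hat s\in\vec V_d$, so $s^k-\hat s=A^\top(s^k-\hat s)_{B_0}$, and this vector has $\ell_1$ norm at most $2\Lambda M=M/\eps$. Since $\hat s$ vanishes on the support of $\hat x$, the entries of $s^k$ on that support sum to at most $M/\eps$.

Let $k<r$. The vector $x^{k+1}-\hat x-u_{k+1}\xi\in\vec V_p$ is orthogonal to $s^k-s^{k+1}\in\vec V_d$. Hence
\[
\eps^2\tau u_{k+1}\le(x^{k+1})^\top s^k=(\hat x+u_{k+1}\xi)^\top(s^k-s^{k+1})\le\hat x^\top s^k .
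\]
Choose $j$ to maximize $\hat x_j$ subject to $s_j^k>0$. Then $\hat x_j>0$ and $\eps\tau\hat x_j\le\hat x^\top s^k\le M\hat x_j/\eps$. With $G:=M/(\eps^3\tau)$, these inequalities give
\[
u_k\ge\hat x_j/G\qquad\text{and}\qquad u_{k+1}\le G\hat x_j .
\]

Thus each interval $[u_{k+1},u_k]$ meets one of the at most $m$ intervals $I_j:=[\hat x_j/G,\,G\hat x_j]$ with $\hat x_j>0$. For each $j$, at most two of them meet $I_j$ without being contained in it. For the remaining ones, the numbers $\ln(u_k/u_{k+1})$ sum to at most $2m\ln G$, and the increments $\phi_{k+1}-\phi_k$ sum to at most $M$. By \eqref{eq:log} and the Cauchy--Schwarz inequality,
\[
r\le1+2m+2\Lambda\sqrt{m\,(M/\tau)\ln G}.
\]
Since $M/\tau=20n\sigma/\hat\mu$ and $G=8\Lambda^3M/\tau$, Lemma \ref{lem:shift} completes the proof.
\end{proof}

\subsection{Neither exponent can be lowered}

We now give two families of examples. In each, one measure is benign and the other accounts for an exponentially long path.

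\begin{theorem}\label{thm:lower}
For every $k\ge1$ there are two LPs with $n=3k+7$ that satisfy Assumption \ref{as} and have the following properties. Each has a starting basis with $|T_{ij}|\le1$ and $\Lambda=O(k)$ from which Algorithm 1, and Algorithm 2 with any $\hat\mu\in(0,\mu_p]$, almost surely make at least $2^{k-1}$ pivots. Furthermore:
\begin{enumerate}
\item[(a)] the first has unique primal and dual optimal solutions, $\theta=O(k^2)$, and $1/\mu=O(k^44^k)$;
\item[(b)] the second has $\mu\ge\frac12$, $\dist(0,\W)=O(1)$, and $\theta=O(k^24^k)$.
\end{enumerate}
\end{theorem}

Consequently, a bound of the form $(n\Lambda)^{O(1)}\theta^{a_1}\mu^{-a_2}$ for either method requires both $a_1\ge\frac12$ and $a_2\ge\frac12$. Part (b) also shows that when the optimal sets may be unbounded, sharpness and the distance to the optima do not give a polynomial pivot bound. The construction folds an interval $k$ times, in the manner of \cite{BN}. Exponential parametric paths go back to Murty \cite{Murty}; the additional work here is to tolerate the perturbations and to control the condition measures.

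\begin{proof}
Let $\eta:=2^{-k}/(20k)$. In the nonnegative variables $h,g,z_1,\dots,z_k$, and with the abbreviation $z_0:=\eta g$, consider
\begin{equation}\label{eq:fold}
\begin{aligned}
\min\quad&-9\eta h-2\eta g+\sum_{i=1}^k2^{-i}z_i\\
\text{s.t.}\quad&\alpha h\le\beta,\qquad g\le h,\qquad z_1+\dots+z_k\le h,\\
&\pm\big(z_{i-1}-2^{-i}\eta h\big)\le z_i\qquad(i=1,\dots,k).
\end{aligned}
\end{equation}
For (a) take $(\alpha,\beta)=(1,1/\eta)$, and for (b) take $(\alpha,\beta)=(\eta^2,0)$. Add slack variables. Also add two separate nonnegative variables: $x'$ with the constraint $x'=\beta'$, and $x''$ with cost $\gamma'$ and no further constraint.

The block \eqref{eq:fold} contributes vectors of norm at most $1/\eta$ to $q$ and to the projected $c$. We can therefore choose $\beta',\gamma'\in[1/\eta,2/\eta]$ so that $\|q\|=\|c\|=2/\eta$. Normalization then only rescales $u$ and $v$ by a common factor, and we work in the original units. Let $B_0$ consist of the slacks and $x'$. Then $|T_{ij}|\le1$ and $\Lambda=O(k)$.

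The two LPs of the theorem are the \emph{duals} of these problems, with starting basis $N_0$ and tableau $-T^\top$. Dualizing exchanges $u$ with $v$ and leaves $\theta$, $\mu$ and $\Lambda$ unchanged. In terms of \eqref{eq:fold}, Algorithm 1 follows $u=v$, and Phase II of Algorithm 2 keeps $u>0$ fixed while $v$ decreases from $+\infty$ to $0$. The rest of the proof refers to \eqref{eq:fold}.

\medskip\noindent\emph{Optimal solutions of the perturbed problem.}
In $\LP(u,v)$ each right-hand side increases by an amount in $[u,2u]$, and each cost of a variable $h,g,z_i$ increases by an amount in $[v,2v]$. Let $H/\eta$ be the resulting upper bound on $h$, and suppose that
\begin{equation}\label{eq:range}
H>0,\qquad u\le4\eta H,\qquad v\le4\eta .
\end{equation}
For the moment, drop the constraint on $z_1+\dots+z_k$. Since $8k\eta<2^{-k}$, the perturbed costs $\gamma_i$ of the $z_i$ satisfy $\gamma_i>\sum_{l>i}\gamma_l$ and $\sum_l\gamma_l<1$. If some $z_i$ exceeds all its lower bounds, we can lower it slightly and raise all later $z_l$ by the same amount. This preserves feasibility and reduces the cost. So for fixed $(h,g)$ the optimal $z$ is given by
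\begin{equation}\label{eq:rec}
z_i=\max\big\{0,\ \ z_{i-1}-2^{-i}\eta h-u_i',\ \ 2^{-i}\eta h-z_{i-1}-u_i''\big\},
\end{equation}
where $u_i',u_i''\in[u,2u]$ are the perturbations of the $i$th pair of constraints.

By \eqref{eq:rec}, $\sum_i\gamma_iz_i$ is Lipschitz with constant less than $1$ in each of $\eta h$ and $z_0$. The perturbed cost of $h$ is at most $-\eta$, so every optimal solution has $\eta h=H$. At $v=4\eta$ the cost of $g$ is at least $2\eta$, so $z_0=0$. For $v\le\eta/2$ it is at most $-\eta$, so $g$ is at its upper bound and $z_0\ge H$. In every case all $z_i\le2H$, so the dropped constraint holds and does not affect the optimal set.

\medskip\noindent\emph{The measures in case (a).}
At $u=v=0$ we have $H=1$, and the optimal solution is $h=g=1/\eta$ and $z_i=2^{-i}$. The nonbasic variables are $x''$, the slacks $p_h,p_g$ of the first two constraints, and the slacks $p_1,\dots,p_k$ of the constraints with the plus sign. In terms of them,
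\[
h=1/\eta-p_h,\qquad g=h-p_g,\qquad z_i=2^{-i}\eta h-\eta p_g+p_1+\dots+p_i .
\]
Substitution shows that all $n$ basic values are at least $\eta$, and that the optimal tableau $T^\star$ has entries $O(k)$. Hence both optimal solutions are unique, and $\nu:=(1+\|T^\star\|^2)^{1/2}=O(k^2)$.

Let $N$ be the nonbasic set. Any two points $x,\tilde x\in V_p$ satisfy $\|x-\tilde x\|\le\nu\|x_N-\tilde x_N\|$. Near $x^\star$, replacing $x_N$ by $x_N^+$ restores feasibility, so $\theta_p^\star\le\nu$. For feasible $x$ we have $c^\top x-f^\star\ge\eta\|x_N\|\ge\eta\|x-x^\star\|/\nu$, so $\mu_p\ge\eta^2/(2\nu)$. The same arguments apply to the dual. This proves the estimates in (a).

We also need an upper bound on $\mu_d$. Along the dual edge on which the reduced cost of $z_k$ grows at unit rate, the objective worsens at rate $2^{-k}$, and the reduced costs of $p_1,\dots,p_k$ each change at unit rate. Thus $\mu_d\|q\|\le2^{-k}/\sqrt k$. The fixed value of $u$ used by Algorithm 2 is therefore at most $2^{-k}/(4\sqrt{kn})\le4\eta$.

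\medskip\noindent\emph{The measures in case (b).}
The only feasible point of \eqref{eq:fold} is $0$, and all its dual feasible points are optimal. Sharpness is thus determined by $x'$ and $x''$, and $\mu\ge\frac12$. The multipliers $11/\eta$ and $2\eta$ on the first two constraints, with zeros elsewhere, are dual feasible. Hence $\dist(0,\W)=O(1)$ after normalization.

Combine the rows of \eqref{eq:fold} with weights $5/\eta^2$, $1$ and $3$ on the first three and weight $1$ on the others. This gives a vector $\bar s\ge e$ in the row space of the block, with $\|\bar s\|=O(\eta^{-2})$. Every $x$ in the null space of the block satisfies $\|x^+\|\le\bar s^\top x^+=\bar s^\top x^-\le\|\bar s\|\|x^-\|$. For every $s$ in its dual affine space, $s+\|s^-\|\bar s$ is feasible. So $\theta\le1+\|\bar s\|=O(k^24^k)$.

\medskip\noindent\emph{The number of pivots.}
Consider the part of either run in which $v$ decreases from $4\eta$ to $\eta/2$. Condition \eqref{eq:range} holds throughout: in case (a), $H\ge1$ and $u\le4\eta$, and in case (b), $H\ge u/\eta$. Suppose that the run makes $P$ pivots. The basic solutions in this part, joined by the edges traversed in pivots, form a continuous curve of optimal solutions that consists of at most $2P+1$ line segments. Along it $z_0/H$ moves from $0$ to at least $1$. So $z_0/H$ takes each of the $2^k$ values $\bar z_0\in(0,1)$ that are odd multiples of $2^{-k-1}$.

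At such a point define $\bar z_i:=|\bar z_{i-1}-2^{-i}|$. Each $\bar z_i$ is an odd multiple of $2^{-k-1}$ in $[0,2^{-i}]$, and so $\bar z_k=2^{-k-1}$. Working backward, the signs of the $k$ numbers $\bar z_{i-1}-2^{-i}$ determine $\bar z_0$. By \eqref{eq:rec} we have $|z_i-H\bar z_i|\le2iu$, and by \eqref{eq:range} we have $2ku<2^{-k-1}H$. Hence $z_i>0$, and exactly one constraint of the $i$th pair is tight, namely the one given by the sign of $\bar z_{i-1}-2^{-i}$.

The $2^k$ points therefore have different patterns of tight constraints. No two of them lie on one segment. Otherwise, at their midpoint some $z_i$ would be positive with both constraints of its pair slack, contradicting \eqref{eq:rec}. Thus $2P+1\ge2^k$, and so $P\ge2^{k-1}$.
\end{proof}

\section{Complexity Implications and Comparison with Restarted PDHG}\label{sec:impl}

Let $\kappa$ be the ratio of the largest to the smallest singular value of the constraint matrix given to PDHG. Theorems 3.1 and 3.2 of \cite{XFguarantees}, as restated in Section 4 of \cite{XFrelation}, bound the iterations of restarted PDHG by $O(\mathcal L)$ for the standard step-sizes and by $O(\widehat{\mathcal L})$ for step-sizes that use knowledge of the sharpness. Each bound carries a further logarithmic factor that involves the target accuracy. Under our normalization,
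\begin{align*}
\mathcal L&=8.5\,\kappa\Big(\frac1{\mu_p}+\frac1{\mu_d}\Big)\Big(\theta_p^\star+\theta_d^\star+\dist(0,\X)+\dist(c,\Sopt)\Big),\\
\widehat{\mathcal L}&=16\,\kappa\Big(\frac{\theta_p^\star+\dist(c,\Sopt)}{\mu_p}+\frac{\theta_d^\star+\dist(0,\X)}{\mu_d}\Big).
\end{align*}
Since $\Phi\le\mathcal L/\kappa$ and $\theta_p^\star/\mu_p\le\widehat{\mathcal L}/\kappa$, Theorems \ref{thm:main} and \ref{thm:oneside} have the following consequence.

\begin{corollary}\label{cor}
Suppose that Assumption \ref{as} holds and that the starting basis is chosen as in Remark \ref{rem:start}. Including the preliminary pivots:
\begin{enumerate}
\item[(i)] Algorithm 1 finds an optimal basis in $O\big(n^{7/2}\sqrt{\mathcal L/\kappa}\,\ln(n\mathcal L/\kappa)\big)$ expected pivots;
\item[(ii)] if (P) and (D) have unique optimal solutions, it does so in $O\big(n^{5/2}\sqrt{D/\mu}\big)$ expected pivots;
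\item[(iii)] Algorithm 2 with $\hat\mu\in[\mu_p/2,\mu_p]$ finds an optimal vertex in $O\big(n^3\sqrt{(\widehat{\mathcal L}/\kappa)\ln(n\widehat{\mathcal L}/\kappa)}\big)$ expected pivots.
\end{enumerate}
\end{corollary}

For unique optima, the PDHG bound of \cite{XFrelation} is quadratic in $1/\mu$, and Xiong \cite{Xiong} obtained one that is linear in $1/\mu$, in both cases apart from a logarithm. The bound in (ii) grows as $\sqrt{1/\mu}$ and involves neither $\kappa$ nor a target accuracy. This is not a comparison of running times. A pivot requires maintaining a factorization, and our bounds contain powers of $n$ that we do not claim are tight.

Corollary \ref{cor} shows that on every family of LPs satisfying Assumption \ref{as} for which $\mathcal L$ is polynomial in $n$, the self-dual simplex method with a random covering vector, started as in Remark \ref{rem:start}, finds an exact solution in a polynomial expected number of pivots.

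\begin{thebibliography}{99}
\bibitem{AM} I. Adler and N. Megiddo. A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. \emph{J. ACM} 32, 1985.
\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.} 201, 2023.
\bibitem{BBHK} E. Bach, A. E. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: Analyzing the simplex method by the book. arXiv:2510.21613.
\bibitem{BH} E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. arXiv:2504.04197.
\bibitem{BN} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.} 26, 2001.
\bibitem{BR} T. Brunsch and H. R\"oglin. Finding short paths on polytopes by the shadow vertex algorithm. \emph{ICALP}, 2013.
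\bibitem{DH} D. Dadush and N. H\"ahnle. On the shadow simplex method for curved polyhedra. \emph{Discrete Comput. Geom.} 56, 2016.
\bibitem{Dantzig} G. B. Dantzig. \emph{Linear Programming and Extensions}. Princeton University Press, 1963.
\bibitem{EV} F. Eisenbrand and S. Vempala. Geometric random edge. arXiv:1404.1568.
\bibitem{Freund} R. M. Freund. On the primal-dual geometry of level sets in linear and conic optimization. \emph{SIAM J. Optim.} 13, 2003.
\bibitem{HLZ} S. Huiberts, Y. T. Lee, and X. Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. \emph{STOC}, 2023.
\bibitem{KS} J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. \emph{STOC}, 2006.
\bibitem{KM} T. Kitahara and S. Mizuno. A bound for the number of different basic solutions generated by the simplex method. \emph{Math. Program.} 137, 2013.
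\bibitem{Knuth} D. E. Knuth. Semi-optimal bases for linear dependencies. \emph{Linear and Multilinear Algebra} 17, 1985.
\bibitem{Lemke} C. E. Lemke. Bimatrix equilibrium points and mathematical programming. \emph{Management Sci.} 11, 1965.
\bibitem{Murty} K. G. Murty. Computational complexity of parametric linear programming. \emph{Math. Program.} 19, 1980.
\bibitem{Smale} S. Smale. On the average number of steps of the simplex method of linear programming. \emph{Math. Program.} 27, 1983.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.
\bibitem{Todd} M. J. Todd. Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. \emph{Math. Program.} 35, 1986.
\bibitem{ToddYe} M. J. Todd and Y. Ye. A centered projective algorithm for linear programming. \emph{Math. Oper. Res.} 15, 1990.
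\bibitem{Vanderbei} R. J. Vanderbei. \emph{Linear Programming: Foundations and Extensions}. Springer, 5th edition, 2020.
\bibitem{Xiong} Z. Xiong. Accessible complexity bounds for restarted PDHG on linear programs with a unique optimizer. arXiv:2410.04043.
\bibitem{XFguarantees} Z. Xiong and R. M. Freund. Computational guarantees for restarted PDHG for LP based on ``limiting error ratios'' and LP sharpness. arXiv:2312.14774.
\bibitem{XFrelation} Z. Xiong and R. M. Freund. On the relation between LP sharpness and limiting error ratio and complexity implications for restarted PDHG. arXiv:2312.13773.
\bibitem{XFlevel} Z. Xiong and R. M. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. arXiv:2406.01942.
\bibitem{Ye} Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.} 36, 2011.
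\end{thebibliography}

\end{document}
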